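# Exact rates for projection-based Riemannian federated learning with partial participation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pautrel, Bouchard, Ginolhac and Mian showed that projection-based federated averaging on a compact submanifold reaches squared gradient norm $O(T^{-1/2})$ in $T$ rounds, when $k$ of $n$ clients take $\tau$ local steps with minibatches of size $B$. We keep their client protocol and propose a new server strategy. For large $T$ it retains their guarantee, and for every real-analytic objective its error is at most
$$(1+o(1))\,\frac{\sigma_{\rm sg}^2}{k\tau BT}+\Big(1-\frac kn\Big)^{(1-o(1))T}$$
plus a doubly exponentially small term, uniformly in $\tau$ and $B$. Here $\sigma_{\rm sg}^2$ is the per-sample gradient variance. We assume no convexity, gradient dominance or nondegeneracy of the minimizers, and finite smoothness with Hölderian growth can replace analyticity. In this class, lower bounds show that the leading constant $1$ and the base $1-k/n$ are optimal on every manifold. This gives a sharp threshold for the number of rounds needed for statistical efficiency.

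*Keywords:* federated learning, Riemannian optimization, partial participation, Łojasiewicz inequality, minimax rates

## 1. Introduction

### 1.1. Motivation

Principal component analysis and networks with orthonormal layers lead to federated learning (FL) problems whose parameter lies on a compact submanifold. The methods RFedProj and RFedRL of Pautrel et al. [1] handle this constraint with stateless clients and nearest-point projections. Their main result [1, Theorem 4.6] states that, under Assumptions 4.1–4.3 below and with a total local step of order $T^{-1/2}$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}F(x_t)\|^2=O\left(\frac1{\sqrt T}\Big(1+\frac{n-k}{k(n-1)}\,\sigma^2+\frac{\sigma_{\rm sg}^2}{kB}\Big)\right),\tag{1}$$
where $\sigma^2$ measures client heterogeneity. The left side is the error of a uniformly chosen iterate.

Two simple obstructions limit any method. The clients draw $N=k\tau BT$ samples in total, so estimating even one gradient incurs a squared error of $\sigma_{\rm sg}^2/N$. Moreover, a given client is never sampled with probability $(1-k/n)^T$. Both quantities are far below (1). We show that, for a class of nonconvex objectives containing all analytic ones, they are asymptotically the only obstructions.

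### 1.2. Related work

Riemannian FL was introduced by Li and Ma [2]. Zhang et al. [3] treated compact submanifolds under full participation. Huang et al. [4] obtained the rate $O((k\tau BT)^{-1/2}+(kT)^{-1/2})$ under client sampling, and [5] analyzes projection-based aggregation with differential privacy. In Euclidean space, variance reduction gives $O(T^{-2/3})$ when the sample losses are smooth [6]. Extrapolated momentum approaches the same exponent for highly smooth objectives [7]. Dimension-free bounds that use only smoothness cannot go beyond it [8, 9].

Faster rates are known under convexity [10] or a global Kurdyka–Łojasiewicz inequality [11], both of which exclude saddle points and spurious minima. Iterate averaging is asymptotically efficient at nondegenerate minimizers [12]. This extends to manifolds [13], to smooth manifolds of minimizers with nondegenerate normal Hessian [14], and to local SGD [15]. These analyses linearize around a minimizer and invert the Hessian. To our knowledge, the efficient constant was not known for general analytic objectives, even with a single client.

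Several of our ingredients have earlier sources:

- Warm starts on a grid go back to Vavasis [16], and noisy gradients are integrated along a net in [17].
- Fitting local polynomials near a pilot optimum is used in [18]. Superlinear convergence of high-order models at degenerate minima appears in [19].
- Our last step minimizes a gradient-corrected surrogate, in the manner of DANE [20] and of [21]. Its analysis is inspired by smooth variational principles [22].
- Giving all clients equal weight, however often they report, is post-stratification. A related device is used in [23].

### 1.3. Contributions

Table 1 places the result among earlier guarantees.

**Table 1:** Guarantees on the squared gradient norm, with $N=k\tau BT$.

| Reference | Setting | Additional structure | Guarantee |
|---|---|---|---|
| [1], [4] | Riemannian FL | None | $O(T^{-1/2})$ |
| [6] | Euclidean FL | Smooth sample losses | $O(T^{-2/3})$ |
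| [10] | Euclidean, one client | Convexity | $\tilde O(1/N)$ |
| [12–15] | Averaged SGD | Nondegenerate minimizers | Efficient limit law |
| This paper | Riemannian FL | Analytic, or Assumption 4.4 | $(1+o(1))\sigma_{\rm sg}^2/N+(1-k/n)^{(1-o(1))T}$ † |

† Up to a doubly exponentially small term.

- **Upper bound.** Theorem 4.5 improves all three terms of (1). The leading constant does not depend on the curvature, the dimension, the smoothness constants or the heterogeneity.
- **Matching lower bounds.** Theorem 4.6 shows that the constant of the noise term and the exponential rate of the participation term are optimal. Proposition 4.8 shows that the growth condition cannot be dropped.
- **A sharp communication threshold.** For $k<n$, efficiency with $N$ samples is attainable with $(1+o(1))\log N/\log\frac n{n-k}$ rounds, and not with a smaller constant (Corollary 4.7).

The results concern samples and communication. Our server solves polynomial optimization problems exactly, and the horizon from which the bounds apply can be very large. We do not claim the new rate for the unmodified iteration of [1].

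## 2. Riemannian geometry background

*Manifold and gradient.* Let $\mathcal M\subset\mathbb R^{d\times p}$ be a compact $C^\infty$ submanifold of dimension $m\ge1$, with the Frobenius metric. We take $\mathcal M$ connected; otherwise one works on a single component. The orthogonal projector onto $T_x\mathcal M$ is $P_x$. Riemannian gradients are viewed as ambient vectors, and all distances are ambient.

*Projection.* If $\mathcal M$ is $2\gamma$-proximally smooth, the nearest-point map $\mathcal P_{\mathcal M}$ is single-valued and smooth on the open tube of radius $2\gamma$. Its differential at $x\in\mathcal M$ is $P_x$ [1, 24]. The closed tube of radius $\gamma$ is compact, so for $x\in\mathcal M$ and $\|v\|\le\gamma$,
$$\|\mathcal P_{\mathcal M}(x+v)-x\|\le2\|v\|,\qquad\|\mathcal P_{\mathcal M}(x+v)-x-P_xv\|\le C\|v\|^2.\tag{2}$$

*Charts.* Choose linear isometries $E_x:\mathbb R^m\to T_x\mathcal M$ and put $\varphi_x(w)=\mathcal P_{\mathcal M}(x+E_xw)$. Let $\mathbb B_r$ be the closed centered ball of radius $r$ in $\mathbb R^m$.

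By the inverse function theorem, $(x,v)\mapsto(x,\mathcal P_{\mathcal M}(x+v))$ maps a neighborhood of the zero section of $T\mathcal M$ diffeomorphically onto a neighborhood of the diagonal. With (2) and compactness, this gives $\bar r>0$ such that
$$\{y\in\mathcal M:\|y-x\|\le r/2\}\subset\varphi_x(\mathbb B_r)\qquad(x\in\mathcal M,\ r\le\bar r).\tag{3}$$
Also $D\varphi_x(w)=E_x+O(\|w\|)$. After decreasing $\bar r$, this map is onto $T_{\varphi_x(w)}\mathcal M$ for $w\in\mathbb B_{\bar r}$. For $f=F\circ\varphi_x$ we therefore have
$$\nabla f(w)=D\varphi_x(w)^\top\operatorname{grad}F(\varphi_x(w)),\qquad\|\operatorname{grad}F(\varphi_x(w))\|\le(1+C\|w\|)\|\nabla f(w)\|.\tag{4}$$

*Example.* The Stiefel manifold is real-analytic, and $\mathcal P_{\mathcal M}$ is the orthogonal polar factor.

## 3. Riemannian federated learning framework

### 3.1. Problem formulation

Client $i$ has a data distribution $\mathcal D_i$ and an objective $f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x;z)$. We write
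$$F=\frac1n\sum_{i=1}^nf_i,\qquad g=\operatorname{grad}F,\qquad F_*=\min_{\mathcal M}F,\qquad X_*=\arg\min_{\mathcal M}F.$$
A method outputs $\hat x\in\mathcal M$ after $T$ rounds, and its error is $\mathbb E\|g(\hat x)\|^2$.

### 3.2. Federated training protocol

The protocol is that of [1]. The sets $S_t\subset[n]$ are independent uniform $k$-subsets, independent of the data. In round $t$ the server broadcasts one point $y\in\mathcal M$. Each $i\in S_t$ starts from $x^{(i)}_{t,0}=y$, runs
$$x^{(i)}_{t,j+1}=\mathcal P_{\mathcal M}\big(x^{(i)}_{t,j}-\eta\,\widehat{\operatorname{grad}}f_i(x^{(i)}_{t,j})\big),\qquad0\le j<\tau,$$
with $B$ fresh samples per step, and returns $x^{(i)}_{t,\tau}$. We set $\alpha=\eta\tau$ and $\beta=1-k/n$.

### 3.3. Proposed server strategy

*Parameters.* The server is given an integer $a\ge2$ and the noise bound $\sigma_{\rm sg}$. It sets
$$\begin{gathered}\nu=4a,\qquad c=\frac1{16(16a+1)},\qquad\varepsilon^2=\frac{\sigma_{\rm sg}^2}{k\tau BT}+\exp(-e^{T^c}),\qquad\theta=\varepsilon^{1/(16a+1)},\\u=\varepsilon/\theta=\theta^{16a},\qquad\alpha=\theta\varepsilon,\qquad\mu=\varepsilon/\theta^6,\\R=\lceil T^{1-8c}\rceil,\qquad H=\lfloor T^{1-2c}\rfloor,\qquad\delta=T^{-4c/m}.\end{gathered}\tag{5}$$
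The target accuracy is $\varepsilon$. Auxiliary gradient estimates need only the coarser accuracy $u$.

*Stratified aggregation.* A *query* at $y$ broadcasts $y$ throughout a block of rounds. If client $i$ reports $T_i\ge1$ times in the block, the server forms
$$s=\frac1n\sum_{i=1}^n\frac1{T_i}\sum_{t\text{ in the block}:\ i\in S_t}x^{(i)}_{t,\tau}.$$
It then applies either rule of [1],
$$y^+=\mathcal P_{\mathcal M}(s)\quad\text{(RFedProj)},\qquad y^+=\mathcal P_{\mathcal M}\big(y+P_y(s-y)\big)\quad\text{(RFedRL)},$$
and records $Z(y)=(y-y^+)/\alpha$.

A *cycle* is a run of rounds that ends as soon as every client has appeared in it. A *standard query* lasts $R$ cycles.

*Local models.* Fix a finite set $W\subset\mathbb B_1$ on which no nonzero polynomial of degree at most $\nu-1$ vanishes identically. Using $|W|$ standard queries, define $Q_{x,r}$ as the minimizer of
$$\sum_{w\in W}\big\|\nabla Q(rw)-D\varphi_x(rw)^\top Z(\varphi_x(rw))\big\|^2\tag{6}$$
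over polynomials $Q$ of degree at most $\nu$ with $Q(0)=0$.

*Final correction.* Given an anchor $\bar x$, the model $Q=Q_{\bar x,\theta^4}$, and the result $\bar Z$ of a long query at $\bar x$, set
$$\tilde w\in\arg\min_{w\in\mathbb B_{\theta^4}}\Big\{Q(w)+\langle E_{\bar x}^\top\bar Z-\nabla Q(0),w\rangle+\frac\mu2\|w\|^2\Big\},\qquad\tilde x=\varphi_{\bar x}(\tilde w).\tag{7}$$
All charts and minimizers are chosen measurably.

### 3.4. Algorithm

**Algorithm 1.**

1. *Coarse search.* Take a $\delta$-net of $\mathcal M$ with $O(\delta^{-m})$ points, and join points at distance at most $3\delta$. Make a standard query at each point. Score each point by summing $\langle Z(y),y'-y\rangle$ over the edges $(y,y')$ of a path with fewest edges from a fixed root. Let $x^0$ have the lowest score.
2. *Localization.* Put $r_0=\delta^{1/(2a)}$ and $r_{j+1}=\max\{r_j^2,\theta^8\}$. Let $J$ be the first index with $r_J=\theta^8$. For $j=0,\dots,J$, set $x^{j+1}=\varphi_{x^j}(w_j)$, where $w_j$ minimizes $Q_{x^j,r_j}$ on $\mathbb B_{r_j}$. Put $\bar x=x^{J+1}$.
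3. *Model and first test.* Build $Q_{\bar x,\theta^4}$ and make a standard query at $\bar x$. If $\|Z(\bar x)\|>T^{-1/4}$, spend the remaining rounds on the method of [1], with its own step size, and return a uniformly chosen iterate.
4. *Long query.* Query $\bar x$ until $T-H$ rounds have elapsed in total. Call the result $\bar Z$, and compute $\tilde x$ by (7).
5. *Second test.* Query $\tilde x$ during the last $H$ rounds. If all $T_i\ge R$ in this block and $\|Z(\tilde x)\|>T^{-1/4}$, return $\bar x$. Otherwise return $\tilde x$.

If the standard queries are unfinished after $T-H$ rounds, or some $T_i<R$ in Step 4, return an arbitrary point. The two tests serve only to preserve (1) when Assumption 4.4 fails.

## 4. Convergence analysis

### 4.1. Assumptions

The first three assumptions are those of [1].

**Assumption 4.1.** $\mathcal M$ is compact and $2\gamma$-proximally smooth.

**Assumption 4.2 (Stochastic gradients).** For all $i$ and $x$, the sample gradient $\operatorname{grad}f_i(x;z)$ has mean $\operatorname{grad}f_i(x)$, variance at most $\sigma_{\rm sg}^2$, and norm at most $G$. Samples are independent.

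**Assumption 4.3 (Client smoothness).** Each $f_i$ extends to the open $2\gamma$-tube with a Lipschitz Euclidean gradient.

Since $x\mapsto P_x$ is smooth and $\mathcal M$ is compact, the fields $\operatorname{grad}f_i$ then have a common Lipschitz constant $L$. The other two hypotheses of [1] follow: $F_*$ is finite, and $\sigma^2:=\sup_x\frac1n\sum_i\|\operatorname{grad}f_i(x)-g(x)\|^2\le G^2$.

**Assumption 4.4 (Regularity and growth).** $F$ is $C^{4a+1}$, the derivatives of $F\circ\mathcal P_{\mathcal M}$ of orders $1$ to $4a+1$ are bounded by $\Lambda$ on the closed $\gamma$-tube, and
$$\operatorname{dist}(x,X_*)^a\le\Lambda\,(F(x)-F_*)\qquad(x\in\mathcal M).\tag{8}$$

This assumption concerns only the average $F$. It allows saddle points, spurious local minima, a singular set $X_*$, and Hessians that vanish on $X_*$.

Łojasiewicz's inequality [25, Section 6] states that a real-analytic function $h$ with a nonempty zero set on a compact real-analytic submanifold satisfies $\operatorname{dist}(x,h^{-1}(0))^a\le\Lambda|h(x)|$ for some $\Lambda$ and $a$. Taking $h=F-F_*$ shows that **every analytic objective on an analytic $\mathcal M$ satisfies Assumption 4.4 for all large $a$.**

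Examples include all polynomial objectives on the Stiefel manifold. Another is the empirical SPDNet loss of [1], as a function of its Stiefel weight, when the ReEig threshold lies below the eigenvalues of the input covariances.

### 4.2. Main results

**Theorem 4.5.** *Let Assumptions 4.1–4.3 hold, and run Algorithm 1 with either aggregation rule. There is $T_0$, independent of $n,k,\tau,B$, such that the following holds for $T\ge\max\{T_0,n^{1/c}\}$.*

*(i) The error $\mathbb E\|\operatorname{grad}F(\hat x)\|^2$ is bounded by the right side of (1).*

*(ii) If Assumption 4.4 also holds, then*
$$\mathbb E\|\operatorname{grad}F(\hat x)\|^2\le(1+T^{-c})\,\frac{\sigma_{\rm sg}^2}{k\tau BT}+G^2\Big(1-\frac kn\Big)^{T-T^{1-c}}+2\exp(-e^{T^c}).\tag{9}$$

*The threshold $T_0$ depends only on $\mathcal M,\gamma,G,L,\sigma_{\rm sg},a$ and, in (ii), on $\Lambda$.*

The three terms of (9) replace the noise, heterogeneity and optimization terms of (1), in that order.

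For the lower bounds, a *method* is any randomized function of the sets $S_t$ and of the $N=k\tau BT$ samples drawn by participating clients. It may know the loss and see the raw samples, but it does not know the distributions $\mathcal D_i$.

**Theorem 4.6.** *Fix any $\mathcal M$ and $\sigma_{\rm sg}>0$. There are $G,L,\Lambda,C,c_0>0$ with the following property. Let $\mathcal R$ be the minimax error over all instances satisfying Assumptions 4.1–4.4 with these constants and $a=2$. Then, for all $n,k,\tau,B,T$,*
$$\mathcal R\ge\max\Big\{(1-CN^{-1/3})\frac{\sigma_{\rm sg}^2}N,\ \ \frac{c_0}{n^2}\Big(1-\frac kn\Big)^T\Big\}.$$

**Corollary 4.7 (Round threshold).** *Fix $k<n$ and $\iota>0$. Put $T_*=\log N/\log\frac n{n-k}$ and let $N\to\infty$.*

- *If $T\ge(1+\iota)T_*$, then $N\mathcal R\to\sigma_{\rm sg}^2$.*
- *If $T\le(1-\iota)T_*$, then $N\mathcal R\to\infty$.*

*For fixed $k=n$, the first conclusion holds as soon as $T\ge(2\log\log N)^{1/c}$.*

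Smoothness alone does not give the rate $1/N$.

**Proposition 4.8.** *Let $\mathcal M$ be the unit circle and $\sigma_{\rm sg}=1$, and fix $a$. For suitable fixed $G,L,\Lambda$, consider the instances satisfying Assumptions 4.1–4.4 with (8) omitted. Every method that observes the instance only through $N$ sample gradients, each computed from a fresh sample at an adaptively chosen point, has worst-case error $\Omega((\log N)/N)$.*

### 4.3. Proof of Theorem 4.5

The proof has four steps. We control one query, show that almost all rounds are left for the long query, locate an anchor with a very small value gap, and analyze (7).

Below, $C$ and the constants in $O(\cdot)$ depend only on the quantities allowed for $T_0$. We take $T\ge T_0$ large and $n\le T^c$. Since $\varepsilon^2\le C/T$, the choices (5) give
$$\theta\le CT^{-8c},\qquad u=o(T^{-1/4}),\qquad u\le\delta,\qquad\theta^4\le r_0\le\min\{\bar r,1/2\}.\tag{10}$$

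The radii are squared at each step and $\log(1/\varepsilon^2)\le e^{T^c}$, so $J\le CT^c$. The number $q$ of standard queries is therefore deterministic and at most $CT^{4c}$. Put
$$K=(q+1)R\le CT^{1-4c}.$$

#### 4.3.1. Linearization and accuracy of a query

Condition on the whole sequence $(S_t)$. This fixes the position of every query block and its counts $T_i$, and does not change the law of the samples.

**Lemma 4.9 (One query).** *Consider a query at $y$ with all $T_i\ge R$. Then $\|Z(y)-g(y)\|\le\|\zeta\|+C\alpha$ for a random vector $\zeta$. Conditionally on $(S_t)$ and on the earlier rounds,*
$$\mathbb E\|\zeta\|^2\le\frac{\sigma_{\rm sg}^2}{\tau Bn^2}\sum_{i=1}^n\frac1{T_i},\qquad\mathbb P\big(\|Z(y)-g(y)\|>u\big)\le Ce^{-1/(C\theta)}.$$

*Proof.* By (2), each local step has length at most $2\eta G$. All local iterates, and their average $s$, are thus within $2G\alpha\le\gamma$ of $y$, and all projections are well defined.

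Let $\zeta^{(i)}_{t,j}$ be the error of the minibatch gradient at $x^{(i)}_{t,j}$. Sample gradients are tangent, so (2) and the Lipschitz bound give
$$x^{(i)}_{t,\tau}-y=-\alpha\operatorname{grad}f_i(y)-\eta\sum_j\zeta^{(i)}_{t,j}+O(\alpha^2).$$
Each client has total weight $1/n$ in $s$. Hence
$$s-y=-\alpha(g(y)+\zeta)+O(\alpha^2),\qquad\zeta=\sum_i\frac1{nT_i\tau}\sum_{t,j}\zeta^{(i)}_{t,j}.$$
For both aggregation rules, (2) gives $y^+-y=P_y(s-y)+O(\alpha^2)$. Thus $Z(y)=g(y)+P_y\zeta+O(\alpha)$.

List the individual samples by round, client and local step. Then $\zeta$ is a weighted sum of martingale differences, each of norm at most $2G$ and conditional variance at most $\sigma_{\rm sg}^2$. The squared weights sum to
$$\frac1{\tau Bn^2}\sum_i\frac1{T_i}\le\frac1{n\tau BR}.$$
Orthogonality of the differences gives the variance bound.

For the tail, note that $C\alpha\le u/2$. If $\sigma_{\rm sg}=0$, then $\zeta=0$ almost surely and we are done. Otherwise, Azuma's inequality in each coordinate gives $\mathbb P(\|\zeta\|>u/2)\le C\exp(-u^2n\tau BR/C)$. By (5), (10) and $n\ge k$,
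$$u^2n\tau BR\ge\sigma_{\rm sg}^2\,\theta^{-2}T^{-8c}\ge1/(C\theta).\qquad\square$$

Let $\mathcal G$ be the event that every query performed with all $T_i\ge R$ has error at most $u$. There are at most $T\le C\varepsilon^{-2}$ queries, and $\varepsilon$ is a fixed power of $\theta$. Therefore
$$\mathbb P(\mathcal G^c)\le CTe^{-1/(C\theta)}\le C\theta\varepsilon^2.\tag{11}$$

#### 4.3.2. The cost of partial participation

Extend $(S_t)$ to an infinite i.i.d. sequence, and let $\ell_1,\ell_2,\dots$ be its cycle lengths. Define
$$\mathcal A=\{\ell_1+\dots+\ell_K\le T-H\}.$$
On $\mathcal A$, the standard queries finish in time. From now on $T_i$ denotes the count of client $i$ in the block reserved for Step 4, so that $T_i\ge R$ on $\mathcal A$.

Let $\mathcal A'\subset\mathcal A$ be the event that:

- $\ell_1+\dots+\ell_K\le H$;
- every client appears at least $(1-3T^{-2c})kT/n$ times in rounds $H,\dots,T-H-1$;
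- every client appears at least $R$ times in the last $H$ rounds.

**Lemma 4.10 (Participation).** *We have $\mathbb P(\mathcal A^c)\le\beta^{T-T^{1-c}}$, $\mathbb P(\mathcal A'^c)\le2T^{-2}$, and*
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\,\frac1{n^2}\sum_i\frac1{T_i}\Big]\le\frac{1+CT^{-2c}}{kT}.\tag{12}$$

*Proof.* If $k=n$, all cycles have length one and $\mathcal A'$ always holds. Suppose $k<n$. The $\ell_j$ are i.i.d., with $\mathbb P(\ell_j>t)\le n\beta^t$ for integers $t\ge0$, and $\beta\le e^{-1/n}$.

On $\mathcal A^c$ there are integers $0\le t_j<\ell_j$ with $\sum_{j\le K}t_j=T-H-K$. There are at most $T^K$ tuples with this sum. Hence
$$\mathbb P(\mathcal A^c)\le(nT)^K\beta^{T-H-K}\le\beta^{T-H-K-2nK\log T}.$$
The first claim follows because $nK\le CT^{1-3c}$ and $H\le T^{1-2c}$.

With probability at least $1-KnT^{-4}\ge1-T^{-2}$, each of the first $K$ cycles has length at most $\lceil4n\log T\rceil$. Their total length is then at most $CT^{1-3c}\log T\le H$.

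The counts in the other two conditions are binomial. Their means are at least $(1-2T^{-2c})kT/n$ and $H/n\ge2R$, respectively. By Chernoff's bound, these conditions fail with probability at most $2n\exp(-T^{1-5c}/C)\le T^{-2}$. This proves the second claim.

For any $k$, the quantity $n^{-2}\sum_i1/T_i$ is at most $((1-3T^{-2c})kT)^{-1}$ on $\mathcal A'$, and at most $1/n\le1/k$ on $\mathcal A$. This gives (12). $\square$

#### 4.3.3. Local models and localization

In this subsection and the next, Assumption 4.4 holds and we work on $\mathcal A\cap\mathcal G$.

**Lemma 4.11 (Model error).** *For each model $Q=Q_{x,r}$ built by the algorithm, with $f=F\circ\varphi_x$,*
$$\sup_{\mathbb B_r}\Big(\|\nabla(Q-f)\|+r\|\nabla^2(Q-f)\|\Big)\le C(u+r^\nu).$$

*Proof.* Let $Q^*$ be the Taylor polynomial of $f-f(0)$ of degree $\nu$ at $0$. On $\mathbb B_r$,
$$\|\nabla(Q^*-f)\|+r\|\nabla^2(Q^*-f)\|\le Cr^\nu.$$
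By (4), the residuals of $Q^*$ in (6) are $O(u+r^\nu)$. By minimality, so are those of $Q$.

Thus $w\mapsto\nabla(Q-Q^*)(rw)$ is a polynomial map of degree at most $\nu-1$ that is $O(u+r^\nu)$ on $W$. On the finite-dimensional space of such maps, the maximum over $W$ is a norm. It is equivalent to the $C^1(\mathbb B_1)$ norm, which gives the claim. $\square$

**Lemma 4.12 (Anchor).** *We have $F(\bar x)-F_*\le C\theta^7\varepsilon$ and $\|g(\bar x)\|=o(T^{-1/4})$.*

*Proof.* Any two net points are joined by a curve in $\mathcal M$ of bounded length. Cut it into pieces of length at most $\delta$ and move the cut points to nearest net points. This gives a path of at most $C/\delta$ edges.

On an edge, Taylor's formula for $F\circ\mathcal P_{\mathcal M}$ gives
$$|F(y')-F(y)-\langle Z(y),y'-y\rangle|\le C\delta^2+3\delta u\le C\delta^2.$$
So the score of each net point $y$ equals $F(y)-F(\text{root})$ up to $C\delta$. Some net point lies within $\delta$ of $X_*$, hence $F(x^0)-F_*\le C\delta$. By (8), $\operatorname{dist}(x^0,X_*)\le Cr_0^2\le r_0/2$.

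Suppose that $\operatorname{dist}(x^j,X_*)\le r_j/2$. Write $f=F\circ\varphi_{x^j}$ and $Q=Q_{x^j,r_j}$. By (3), some $w_*\in\mathbb B_{r_j}$ has $f(w_*)=F_*$. Since $Q(w_j)\le Q(w_*)$, Lemma 4.11 gives
$$F(x^{j+1})-F_*\le(f-Q)(w_j)-(f-Q)(w_*)\le Cr_j(u+r_j^\nu)\le Cr_j^{2a+1}.\tag{13}$$
The last inequality uses $u=(\theta^8)^{2a}\le r_j^{2a}$. By (8),
$$\operatorname{dist}(x^{j+1},X_*)\le Cr_j^{2+1/a}\le r_j^2/2\le r_{j+1}/2,$$
so the induction continues, with constants independent of $j$. At $j=J$, the bound (13) equals $C\theta^8u=C\theta^7\varepsilon$.

Finally, $f=F\circ\varphi_{\bar x}$ has bounded gradient and Hessian on $\mathbb B_{\bar r}$. For a large constant $C'$, we get
$$F_*\le f(-\nabla f(0)/C')\le F(\bar x)-\|g(\bar x)\|^2/(2C').$$
Hence $\|g(\bar x)\|^2\le C\theta^7\varepsilon=o(T^{-1/2})$. $\square$

#### 4.3.4. Correction without an invertible Hessian

The next lemma produces the constant $1$. The weight $\mu$ is large compared with the Hessian error of the model, and small compared with $\varepsilon^2/(F(\bar x)-F_*)$. These two facts take the place of nondegeneracy.

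**Lemma 4.13 (Correction).** *Let $\xi=E_{\bar x}^\top(\bar Z-g(\bar x))$. Then*
$$\|g(\tilde x)\|^2\le\|\xi\|^2+C\theta\,(\|\xi\|^2+\varepsilon^2).$$

*Proof.* Write $f=F\circ\varphi_{\bar x}$, and let $e$ be $Q-f$ minus its first-order Taylor polynomial at $0$. Since $(\theta^4)^\nu=u$, Lemma 4.11 gives $\|\nabla^2e\|\le Cu/\theta^4=C\theta\mu$ on $\mathbb B_{\theta^4}$. Hence
$$|e(w)|\le C\theta\mu\|w\|^2,\qquad\|\nabla e(w)\|\le C\theta\mu\|w\|.$$

Up to an additive constant, the objective in (7) is
$$f(w)+\langle\xi,w\rangle+\frac\mu2\|w\|^2+e(w).$$
Compare its values at $\tilde w$ and at $0$, use $f(\tilde w)\ge F_*$, and multiply by $2\mu$. With $v=\mu\tilde w$, Lemma 4.12 gives
$$2\langle\xi,v\rangle+\|v\|^2\le2\mu(F(\bar x)-F_*)+C\theta\|v\|^2\le C\theta(\varepsilon^2+\|v\|^2).\tag{14}$$
Because $2\langle\xi,v\rangle\ge-2\|\xi\|^2-\|v\|^2/2$, this implies $\|v\|^2\le C(\|\xi\|^2+\varepsilon^2)$. Adding $\|\xi\|^2$ to (14) then yields
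$$\|\xi+v\|^2\le\|\xi\|^2+C\theta(\|\xi\|^2+\varepsilon^2).\tag{15}$$

On $\mathcal G$ we have $\|\xi\|\le u$, so $\|\tilde w\|\le Cu/\mu=C\theta^5<\theta^4$. The minimizer is therefore interior, and
$$\nabla f(\tilde w)=-(\xi+v)-\nabla e(\tilde w),\qquad\|\nabla e(\tilde w)\|\le C\theta\|v\|.$$
Squaring, and using (15), the bound on $\|v\|$ and (4), proves the lemma. $\square$

#### 4.3.5. Stationarity

*Part (ii).* On $\mathcal A\cap\mathcal G$, Lemma 4.12 and (10) give $\|Z(\bar x)\|\le T^{-1/4}$, so Step 4 is reached. Lemma 4.13 gives $\|g(\tilde x)\|\le Cu$, so Step 5 returns $\tilde x$.

Let $\zeta$ be the noise of the long query, set to $0$ if that query is not made. Since $\alpha=\theta\varepsilon$, Lemma 4.9 and Young's inequality give $\|\xi\|^2\le(1+\theta)\|\zeta\|^2+C\theta\varepsilon^2$. The event $\mathcal A$ depends only on $(S_t)$, so Lemma 4.9 and (12) give
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\zeta\|^2\big]\le(1+CT^{-2c})\frac{\sigma_{\rm sg}^2}{k\tau BT}.$$
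Outside $\mathcal A\cap\mathcal G$ we use $\|g\|\le G$. By Lemmas 4.10 and 4.13, together with (10) and (11),
$$\mathbb E\|g(\hat x)\|^2\le(1+CT^{-2c})\varepsilon^2+G^2\beta^{T-T^{1-c}}.$$
For large $T$ we have $CT^{-2c}\le T^{-c}\le1$, and (9) follows.

*Part (i).* Lemmas 4.9 and 4.10 do not use Assumption 4.4. The complement of $\mathcal A'\cap\mathcal G$ thus contributes $O(1/T)$ to the error.

If the method of [1] is started after at most $H$ rounds, it has at least $T/2$ fresh rounds. Then (1) applies conditionally on the past, with initial gap at most $\max F-F_*$. In every remaining case within $\mathcal A'\cap\mathcal G$, the output has passed a test, so $\|g(\hat x)\|\le T^{-1/4}+u\le2T^{-1/4}$. Adding the three contributions proves (i). $\blacksquare$

### 4.4. Proofs of the lower bounds

#### 4.4.1. Proof of Theorem 4.6 and Corollary 4.7

*Construction.* Let $F_0$ be a smooth Morse function on $\mathcal M$ with a unique global minimizer. At each of its finitely many critical points $y_j$, choose a unit vector $e_j\in T_{y_j}\mathcal M$. Choose also smooth functions $\omega_j:\mathcal M\to[0,\pi/2]$ with $\omega_j(y_j)=0$ and $\omega_j=\pi/2$ outside pairwise disjoint small neighborhoods of the $y_j$. For $\kappa\ge\max_j\sup\|\operatorname{grad}\omega_j\|$, put
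$$\psi(x)=\frac1\kappa\sum_j\cos\omega_j(x)\,\sin\big(\kappa\langle e_j,x-y_j\rangle\big).$$

Write $g_0=\operatorname{grad}F_0$ and $h=\operatorname{grad}\psi$. In the $j$-th neighborhood, with $\phi=\kappa\langle e_j,x-y_j\rangle$,
$$\|h\|\le|\cos\omega_j\cos\phi|+|\sin\omega_j\sin\phi|\le1,\qquad h(y_j)=e_j.$$
Elsewhere $h=0$.

All clients use the loss $f(x;z)=F_0(x)+z\psi(x)$, with bounded real $z$. Consider $F_0+\lambda\psi$ for $|\lambda|\le\lambda_0$, with $\lambda_0$ small. It is uniformly strongly convex in a fixed chart ball around the minimizer of $F_0$. Outside that ball it exceeds its minimum by a fixed amount. It therefore satisfies (8) with $a=2$, uniformly in $\lambda$. The other assumptions hold with fixed constants for the instances below.

*Noise term.* We may assume $N$ large, since otherwise the bound is trivial for large $C$. Put $b=N^{-1/3}$. All clients draw $z\in\{\pm\sigma_{\rm sg}\}$ with unknown mean $\lambda\in[-b,b]$. The gradient variance is at most $\sigma_{\rm sg}^2$, and $g=g_0+\lambda h$.

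We turn the output $\hat x$ into an estimator $\hat\lambda$, evaluating all fields at $\hat x$.

- If $\|g_0\|>2b$, set $\hat\lambda=0$. Then $\|g\|\ge b\ge|\hat\lambda-\lambda|$.
- If $\|g_0\|\le2b$, then $\hat x$ is within $Cb$ of some $y_j$, by nondegeneracy, so $\|h\|\ge1-Cb$. Set $\hat\lambda=-\langle g_0,h\rangle/\|h\|^2$. Then $\|g\|\ge|\langle g,h\rangle|/\|h\|=\|h\|\,|\hat\lambda-\lambda|$.

In both cases $\|g(\hat x)\|^2\ge(1-Cb)(\hat\lambda-\lambda)^2$.

The van Trees inequality [26] states that the Bayes squared error from $N$ i.i.d. samples is at least $(N\,\mathbb EI(\lambda)+I_0)^{-1}$. Here $I$ is the Fisher information of one sample, and $I_0$ is that of a smooth prior vanishing at the endpoints.

We have $I(\lambda)=1/(\sigma_{\rm sg}^2-\lambda^2)$. The prior $b^{-1}\cos^2(\pi\lambda/(2b))$ has $I_0=\pi^2/b^2$. Therefore
$$\mathcal R\ge(1-Cb)\Big(\frac N{\sigma_{\rm sg}^2-b^2}+\frac{\pi^2}{b^2}\Big)^{-1}\ge(1-CN^{-1/3})\frac{\sigma_{\rm sg}^2}N.$$

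*Participation term.* Give client 1 the constant sample $z=\pm\lambda_0$, with a uniformly random sign. Give the other clients $z=0$. The two possible gradient fields $g_\pm=g_0\pm\lambda_0h/n$ satisfy
$$\tfrac12\big(\|g_+\|^2+\|g_-\|^2\big)=\|g_0\|^2+\frac{\lambda_0^2}{n^2}\|h\|^2\ge\frac{c_0}{n^2},$$
where $c_0=\min_{\mathcal M}(\|g_0\|^2+\lambda_0^2\|h\|^2)>0$. With probability $\beta^T$, client 1 never participates, and the output is then independent of the sign. Hence $\mathcal R\ge c_0n^{-2}\beta^T$. $\blacksquare$

For the corollary, note that $\beta^{T_*}=1/N$. If $T\ge(1+\iota)T_*$, the last two terms of (9) are $o(1/N)$, and the first matches Theorem 4.6. If $T\le(1-\iota)T_*$, then $N\mathcal R\ge c_0n^{-2}N^\iota$. If $k=n$ and $T\ge(2\log\log N)^{1/c}$, the second term of (9) vanishes and the third is at most $2e^{-\log^2N}$. $\blacksquare$

#### 4.4.2. Proof of Proposition 4.8

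Parametrize the circle by its angle $t$, and take $N$ large. Put
$$D=\lfloor N^{1/(4\nu)}\rfloor,\qquad\rho=\pi/D,\qquad A^2=c_1(\log N)/N,$$
with $c_1>0$ to be chosen. Take a smooth $\chi$ with $\chi(t+\pi)=-\chi(t)$, $|\chi|\le1$, $\chi=1$ on $[\rho/3,\pi-\rho/3]$, and $|\chi^{(l)}|\le C\rho^{-l}$ for $l\le\nu$.

For $1\le j\le D$, define $F_j$ by $F_j'(t)=A\chi(t-j\rho)$. These functions are $2\pi$-periodic. Their derivatives of orders $1$ to $\nu+1$ are uniformly bounded, because $A\rho^{-\nu}\to0$. The sets $\{|F_j'|<A\}$ are pairwise disjoint.

In instance $j$, every client has the loss $F_j(x)+\langle z,x\rangle$, where $z\in\mathbb R^2$ has density proportional to $(1-\|z\|^2)_+^{3/2}$. By rotation invariance, a sample gradient at $t$ equals $F_j'(t)+Y$, where $Y$ has density $\varpi(y)=\frac{15}{16}(1-y^2)_+^2$.

Let $\bar\varpi=(1-A^2)\varpi+A^2/4$, a density on $[-2,2]$. Since $\sqrt\varpi$ is Lipschitz, for $|v|\le A$ we have on this interval
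$$\big(\varpi(\cdot-v)-\bar\varpi\big)^2\le CA^2(\varpi+A^2)\le CA^2\bar\varpi.$$
The Kullback–Leibler divergence is at most the chi-squared divergence, so $\mathrm{KL}(\varpi(\cdot-v)\,\|\,\bar\varpi)\le CA^2$.

Consider the reference transcript in which all observations are i.i.d. with density $\bar\varpi$. By the chain rule, each instance's transcript has divergence at most $CNA^2$ from it. For $c_1$ small, this is at most $\frac14\log D$.

By Fano's inequality, a uniformly chosen $j$ is then identified with probability at most $(\frac14\log D+\log2)/\log D\le\frac12$. Because the sets $\{|F_j'|<A\}$ are disjoint, $|F_j'(\hat x)|=A$ with probability at least $\frac12$. The average error is at least $A^2/2$. $\blacksquare$

## 5. Conclusion

For analytic objectives, the stateless protocol of [1] supports a much smaller error than $T^{-1/2}$. Finding a stationary point costs asymptotically no more samples than estimating one gradient. Heterogeneity and partial participation contribute, to exponential order, only the probability of missing a client. Both statements are optimal over the class of Assumption 4.4.

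Three questions remain open: whether a server using only first-order updates can attain the same constant at moderate horizons, what the exact error is when $n$ is comparable to or larger than $kT$, and whether the result extends to adaptive client optimizers.
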